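# Provable Multi-View Factor Analysis When No Single View Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns multi-view factor analysis, in which $K$ groups of variables share latent factors and each group carries private noise with an arbitrary covariance. The difficult regime is the one in which no single view sees all the factors. For at most four views, we give a necessary and sufficient condition for identifiability, together with a noise-stable iteration which recovers every identifiable model in polynomial time. It follows that three views never suffice in this regime, whereas four generic views of dimension $b$ identify up to $2b-1$ factors. For five views, we prove that no polynomial-time algorithm recovers every identifiable model unless NP = RP. We also determine the generic identifiability threshold for any number of views of any dimensions.

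## I. Introduction

Multi-view learning separates the variation which several sets of measurements share from the variation which is private to each of them. Its basic probabilistic model is
$$x_k=\Lambda_kf+\xi_k\in\mathbb R^{b_k},\qquad k=1,\dots,K,$$
where $f\sim\mathcal N(0,I_r)$ and the $\xi_k\sim\mathcal N(0,\Psi_k)$ are independent. The model appears as multiple battery factor analysis [4] and as probabilistic canonical correlation analysis [2], and it underlies group factor analysis [14]. The data determine only the covariance
$$\Sigma=L+\Psi,\qquad L=\Lambda\Lambda^T,\qquad \Psi=\operatorname{diag}(\Psi_1,\dots,\Psi_K).\tag{1}$$
We ask when $\Sigma$ determines the shared part $L$, and when $L$ can be computed efficiently.

### A. Previous Work

Identifiability results for multi-view models commonly assume that each view carries the whole shared factor. The survey [12, Section 6.2.1] lists the case in which only the views together determine the factor as open, with neither an identifiability theory nor an algorithm. The question is posed there for general mixing functions. We settle its linear-Gaussian counterpart, in which $\Lambda$ is injective but the individual $\Lambda_k$ need not be.

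The classical tool for (1) is the row-deletion argument of Anderson and Rubin [1]. Applied to views, it requires that after any view is deleted, two disjoint groups of views of rank $r$ remain. With views of dimension $b$, this allows at most $\lfloor (K-1)/2\rfloor b$ factors. With $K\le4$, it forces some view to see every factor. For scalar views, Bekker and ten Berge [3] proved generic identifiability below the parameter-counting bound of Ledermann [15].

On the computational side, Saunderson et al. [17] showed that trace minimization recovers $L$ if the projector onto its range has diagonal blocks of norm below $1/2$. Changing the units of one view can destroy this condition without affecting identifiability. Tunçel, Vavasis and Xu [18] proved that minimum-rank factor analysis is NP-hard, using an unbounded number of scalar views.

### B. Contributions

For $K\le4$, we prove that a model is identifiable exactly when its loadings satisfy an expansion condition. Under this condition, a simple iteration recovers the model in polynomial time, without an incoherence assumption and without knowing $r$. For $K=5$, recovering identifiable models is already intractable. The computational boundary therefore lies between four and five views.

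For random loadings we find the identifiability threshold for all $K$ and all view dimensions. With $K\ge4$ views of large dimension $b$, it is about $(K-\sqrt K)b$ factors, compared with $\lfloor (K-1)/2\rfloor b$ from row deletion.

Several ingredients come from other areas. The contrast between four and five parallels the fact that quadruples of subspaces can be classified [11]. Lemma 2 adapts the capacity bounds of operator scaling [10]. Lemma 4 refines a dimension formula of [5], which we reprove along the way. The stress argument in Theorem 3 follows Connelly [6], and Lemma 5 is a stability argument in the sense of King [13].

### C. Notation and Definitions

We assume $K\ge2$ and $b_1\ge\dots\ge b_K\ge1$, and set $n=\sum_kb_k$. The matrix $\Lambda\in\mathbb R^{n\times r}$ stacks the $\Lambda_k$ and has rank $r\ge1$, and $\Psi\succ0$. Blocks always refer to the views. The symbol $\|\cdot\|$ is the spectral norm, $\bar A$ is the entrywise conjugate, and $A^*=\bar A^T$. For a subspace $S$, $\operatorname{Sym}^2S$ is the space of symmetric matrices with range in $S$. We write
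$$\chi(m;b)=\binom{m+1}2-\sum_k\binom{b_k+1}2 .$$

A *decomposition* of $\Sigma$ is an expression $\Sigma=L'+\Psi'$ with $L'\succeq0$ of rank at most $r$ and $\Psi'\succ0$ block diagonal. The model is *identifiable* if (1) is the only decomposition. It is *locally identifiable* if (1) is isolated among the decompositions. It has *bit length* $B$ if the entries of $L$ and $\Psi$ are ratios of $B$-bit integers.

## II. Analysis of Multi-View Factor Recovery

### A. The Conjugate Innovation Algorithm

The innovation of a view is its residual after regression on the other views. Its covariance is a Schur complement of $\Sigma$, which overestimates $\Psi_k$ because the other views are noisy. Subtracting estimates of their noise first could make the regression singular. Algorithm 1 avoids this by giving the estimates a positive definite imaginary part. Its update has the form of conjugate impedance matching in circuit theory.

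> **Algorithm 1: Conjugate Innovation**
>
> **Input:** a real symmetric matrix $\hat\Sigma$, a tolerance $\eta>0$ and an integer $T$.
>
> 1. Set $Z_k=i\eta I$ for all $k$.
> 2. Repeat $T$ times: compute $G=(\hat\Sigma-i\eta I-\operatorname{diag}(Z_1,\dots,Z_K))^{-1}$, and replace every $Z_k$ by $\overline{Z_k+(G_{kk})^{-1}}$.
>
> **Output:** $\hat\Psi_k=\operatorname{Re}Z_k$ and $\hat L=\hat\Sigma-\hat\Psi$.

### B. Data Model and Expansion Assumption

We consider two models, with $\Psi$ arbitrary in both.

1. *Deterministic Model:* $\Lambda$ is fixed.
2. *Random Model:* $\Lambda$ is drawn from any distribution with a density.

**Definition 1.** The Expansion Assumption holds if every nonzero subspace $W\subseteq\mathbb R^r$ satisfies
$$\sum_k\dim(\Lambda_kW)>2\dim W.\tag{2}$$

For scalar views, (2) is the familiar counting rule associated with row deletion [1, 16]. For vector views it covers models which row deletion does not. For example, let four views of rank two observe three factors, so that each view is blind to one line in $\mathbb R^3$. Row deletion fails, but (2) holds exactly when the four lines are distinct and not all coplanar.

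The next definition measures sensitivity to noise.

**Definition 2.** For $0<\gamma\le1$, the model is $(\gamma,\kappa)$-balanced if there is a block diagonal $D$ with $I\preceq D\preceq\kappa I$ such that the orthogonal projector onto $\operatorname{range}(D^{-1/2}\Lambda)$ has diagonal blocks of norm at most $(1-\gamma)/2$.

The coherence condition of [17] is the case $\kappa=1$. The algorithm is not given $D$.

### C. Guarantees with the Deterministic Model

**Theorem 1.** *Suppose the Expansion Assumption holds, with any number of views.*

*(a) The model is identifiable, and it is $(1/(2n),\kappa)$-balanced for some finite $\kappa$.*

*(b) If the model is $(\gamma,\kappa)$-balanced, $\|\hat\Sigma-\Sigma\|\le\eta$ and $T\ge2\gamma^{-1}\ln(\|\Psi\|/\eta)$, then Algorithm 1 achieves $\|\hat\Psi-\Psi\|\le3\kappa\eta/\gamma$.*

*(c) If the model has bit length $B$, then $L$ and $\Psi$ can be computed exactly from $\Sigma$ and $B$ in deterministic time $\operatorname{poly}(n,B)$.*

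For the sample covariance of $N\ge n$ observations, part (b) applies with high probability with $\eta=O(\|\Sigma\|\sqrt{n/N})$. The constant $\kappa$ can be large, but only its logarithm enters the cost of exact recovery.

Our first main result shows that, with few views, the assumption excludes no model that could be recovered.

**Theorem 2.** *For $K\le4$, identifiability, local identifiability and the Expansion Assumption are equivalent. Hence every identifiable model with at most four views is recovered as in Theorem 1.*

To see what this means, consider $K=3$. A direction missed by one view violates (2), so the model is identifiable exactly when every $\Lambda_k$ is injective. The example after Definition 1 then shows that four is the smallest number of views which can identify a model in which no view suffices alone.

### D. Guarantees with the Random Model

**Theorem 3.** *Assume the Random Model and let $m=n-r$. The following hold with probability one.*

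*(a) If $m\ge b_1+b_2$ and $\chi(m;b)>0$, the model is identifiable.*

*(b) If $m\ge b_1+b_2$ and $\chi(m;b)=0$, it is locally identifiable.*

*(c) In every other case it is not locally identifiable.*

Thus generic local identifiability has only two obstructions: more parameters than equations, or a factor seen only by the two largest views. For four views of dimension $b$, the theorem gives identifiability exactly when $r\le2b-1$. By Theorem 2, Algorithm 1 covers this entire range, while row deletion stops at $r=b$.

## III. The Computational Barrier at Five Views

With five views, a model can have exponentially many isolated low-rank completions, only one of which leaves a positive definite noise covariance. Finding that completion is hard.

**Theorem 4.** *Fix $K\ge5$. Suppose a randomized $\operatorname{poly}(n,B)$-time algorithm, given $\Sigma$, $r$ and $B$, recovers $L$ with probability at least $2/3$ for every identifiable $K$-view model of bit length $B$. Then NP = RP. This remains true if the algorithm is only required to succeed on identifiable models which satisfy (2) with $\ge$ in place of $>$.*

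Hence, unless NP = RP, neither the bound $K\le4$ in Theorem 2 nor the strict inequality used in Theorem 1 can be relaxed.

## IV. Conclusion

With at most four views, identifiability has an exact characterization and always implies efficient recovery. With five views it does not, unless NP = RP. We also located the generic identifiability threshold for all view dimensions. For $K\ge5$, we leave open global identifiability on the boundary $\chi=0$ and efficient recovery of random models up to the threshold. Nonlinear mixing is not treated here.

## Auxiliary Lemmas and Proofs of the Theorems

For a complex symmetric $Z_k=\Psi_k+X_k+iY_k$ with $X_k,Y_k$ real and $Y_k\succ0$, define
$$P_k=(Z_k-\Psi_k)^*Y_k^{-1}(Z_k-\Psi_k)=X_kY_k^{-1}X_k+Y_k .$$
Expanding $(X_k\mp Y_k)Y_k^{-1}(X_k\mp Y_k)\succeq0$ gives $\|X_k\|\le\|P_k\|/2$.

**Lemma 1.** *Suppose $\|\hat\Sigma-\Sigma\|\le\eta$ and all $Y_j\succ0$. Then a step of Algorithm 1 is well defined, and the new iterate $Z_k^+$ is symmetric with $Y_k^+\succeq\eta I$. For every $V\in\mathbb R^{n\times b_k}$ with $\Lambda^TV=0$ and $V_k=I$,*
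$$P_k^++2\eta I\preceq4\eta I+\sum_{j\ne k}V_j^T(P_j+2\eta I)V_j .$$

**Proof of Lemma 1:** Put $A=\hat\Sigma-i\eta I$. The symmetric matrix $A-Z$ has negative definite imaginary part, so it and its principal submatrices are invertible. Writing $-k$ for the other views,
$$H:=\overline{Z_k^+}=A_{kk}-A_{k,-k}\big((A-Z)_{-k,-k}\big)^{-1}A_{-k,k},$$
which is symmetric.

Define $C$ by $C_k=I$ and $C_{-k}=-((A-Z)_{-k,-k})^{-1}A_{-k,k}$. Let $Z'$ be $Z$ with block $k$ replaced by $\Psi_k$. Then $(A-Z')C$ equals $H-\Psi_k$ in block $k$ and zero elsewhere. Multiplying by $C^*$ and taking anti-Hermitian parts gives
$$Y_k^+=\eta C^*C+\sum_{j\ne k}C_j^*Y_jC_j=N^*N\succeq\eta I,$$
where $N$ stacks $\sqrt\eta\,C$ and the $Y_j^{1/2}C_j$ for $j\ne k$.

Multiplying by $V^T$ instead gives $H-\Psi_k=M^TN$, where $M$ stacks $(\hat\Sigma-\Sigma-i\eta I)V/\sqrt\eta$ and the $-Y_j^{-1/2}(Z_j-\Psi_j)V_j$. Here we used $LV=0$. Therefore
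$$P_k^+=M^TN(N^*N)^{-1}N^*\bar M\preceq M^T\bar M\preceq2\eta V^TV+\sum_{j\ne k}V_j^TP_jV_j .$$
Adding $2\eta I$ finishes the proof. ∎

**Lemma 2.** *Under the Expansion Assumption, the model is $(1/(2n),\kappa)$-balanced for some $\kappa$. If it has bit length $B$, one can take $\log\kappa\le\operatorname{poly}(n,B)$.*

**Proof of Lemma 2:** We use the following theorem [8, 9]. Let $\mathcal B$ be a linear space of real $d\times d$ matrices, and write $\mathcal BU$ for the span of the images of $U$. If $\dim\mathcal BU\ge\dim U$ for every subspace $U$, then $\mathcal B\otimes\mathbb R^{d\times d}$ contains an invertible matrix. For matrices with $d$ rows and fewer columns, padding with unrestricted columns yields a matrix of full column rank.

Let $\mathcal B$ consist of the stacks of $\Lambda_k\otimes R_k$ with $R_k\in\mathbb R^{r\times(2r+1)}$. These matrices have $d=nr$ rows, and (2) gives $n\ge2r+1$. Given $U\ne0$, let $W$ be the smallest subspace with $U\subseteq W\otimes\mathbb R^{2r+1}$, and put $w=\dim W$. Then $\mathcal BU=\bigoplus_k\Lambda_kW\otimes\mathbb R^r$. Its dimension is at least $r(2w+1)\ge(2r+1)w\ge\dim U$.

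Hence there are $R_k\in\mathbb R^{rd\times(2r+1)d}$ for which the stack $F$ of the $\Lambda_k\otimes R_k$ has full column rank. A maximal minor of $F$ has degree $n^{O(1)}$ in the entries of the $R_k$. We may therefore take the $R_k$ to be integer matrices of norm at most $h=n^{O(1)}$.

For block diagonal $D\succeq I$, set $\Theta=\Lambda^TD^{-1}\Lambda$. Then
$$h^2\,\Theta\otimes I_{(2r+1)d}\succeq F^T(D^{-1}\otimes I_{rd})F .$$
By eigenvalue interlacing and $D^{-1}\preceq I$, the right side has determinant at least $\det(F^TF)(\det D)^{-rd}$. Thus
$$\det\Theta\ge c\,(\det D)^{-r/(2r+1)},\qquad c=h^{-2r}\det(F^TF)^{1/((2r+1)d)}>0 .$$

Let $\mu=\frac12-\frac1{4n}$. The function $\log\det\Theta+\mu\log\det D$ is at least $\log c+\frac1{4n}\log\det D$, so it has a minimizer over block diagonal $D\succeq I$. Comparison with $D=I$ shows that the minimizer satisfies
$$\log\|D\|\le\log\det D\le4n\log\big(\det(\Lambda^T\Lambda)/c\big).$$
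At the minimizer, the derivative in every positive semidefinite direction of $D_k$ is nonnegative. This says that
$$D_k^{-1/2}\Lambda_k\Theta^{-1}\Lambda_k^TD_k^{-1/2}\preceq\mu I,$$
which is the required bound on the projector.

Definitions 1 and 2 depend only on the range of $\Lambda$. For a model of bit length $B$, replace $\Lambda$ by $r$ independent columns of $L$ with denominators cleared. Then $F$ is an integer matrix, so $c\ge h^{-2r}$ and the bound on $\kappa$ follows. ∎

For a matrix $\Gamma$ with row blocks $\Gamma_k$, let $\varphi(\Gamma)=(\Gamma_j\Gamma_k^T)_{j<k}$. A *stress* of $\Gamma$ is a symmetric matrix $Q$ with zero diagonal blocks and $Q\Gamma=0$. Since $\langle Q,\dot\Gamma\Gamma^T+\Gamma\dot\Gamma^T\rangle=2\langle Q\Gamma,\dot\Gamma\rangle$, the stresses form the annihilator of the image of $d\varphi_\Gamma$.

**Lemma 3.** *Let $\Gamma\in\mathbb R^{\nu\times w}$ have rank $w$, block sizes $\beta_k$ and a stress space of dimension $d$. Suppose $d\varphi$ has constant rank near $\Gamma$, as it does when $d=0$. Then $d>\chi(\nu-w;\beta)$ if and only if there are $\Gamma'$ arbitrarily close to $\Gamma$ with $\varphi(\Gamma')=\varphi(\Gamma)$ and $\Gamma'\Gamma'^T\ne\Gamma\Gamma^T$.*

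**Proof of Lemma 3:** Near $\Gamma$, the fiber of $\varphi$ is a manifold of dimension
$$\nu w-\sum_{j<k}\beta_j\beta_k+d=\binom w2+d-\chi(\nu-w;\beta).$$
The fiber contains $\{\Gamma':\Gamma'\Gamma'^T=\Gamma\Gamma^T\}=\Gamma\,O(w)$, a manifold of dimension $\binom w2$. The two coincide near $\Gamma$ exactly when their dimensions agree. ∎

**Lemma 4.** *Let $b_1+b_2\le m$, and let $S_k\subseteq\mathbb C^m$ be generic subspaces of dimensions $b_k$. The space $\mathcal I(S)$ of quadratic forms vanishing on every $S_k$ has dimension $\max\{\chi(m;b),0\}$. If $\chi(m;b)>0$, the kernel $N$ of a generic member of $\mathcal I(S)$ satisfies one of the following.*

*(i) $N$ lies in a single $S_k$, possibly with $N=0$.*

*(ii) $N$ is a plane which meets three of the $S_k$ in distinct lines and meets the others trivially.*

**Proof of Lemma 4:** Let $d$ be the generic dimension of $\mathcal I(S)$. Counting equations gives $d\ge\chi(m;b)$, so we may assume $d\ge1$.

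*Counting dimensions.* Let $\mathcal G$ be the product of the Grassmannians. Over a dense open subset of $\mathcal G$, the $S_k$ meet pairwise trivially, and the pairs $(S,Q)$ with $Q\in\mathcal I(S)$ form a vector bundle. On a dense open subset of this bundle, $c=\dim N$ and $a_k=\dim(N\cap S_k)$ are constant. They satisfy $a_j+a_k\le c$ for $j\ne k$.

Put $\rho=m-c\ge1$ and $\beta_k=b_k-a_k$. The image of $S_k$ in $\mathbb C^m/N$ is isotropic for a nondegenerate form, so $2\beta_k\le\rho$. Define
$$\sigma=2c-\sum_ka_k,\qquad u=\sum_ka_k(\rho-2\beta_k)\ge0,\qquad X=c\rho-\sum_ka_k(\rho-\beta_k)=\frac{\rho\sigma-u}2 .$$

Choosing $N$ takes $c\rho$ parameters. Choosing $N\cap S_k$, the image of $S_k$ in the quotient, and a lift of that image takes
$$a_k(c-a_k)+\beta_k(\rho-\beta_k)+\beta_k(c-a_k)=b_k(m-b_k)-a_k(\rho-\beta_k)$$
parameters. So the pairs $(S,N)$ with these invariants form a variety of dimension $\dim\mathcal G+X$. It dominates $\mathcal G$, and hence $X\ge0$.

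A nondegenerate form on the quotient adds $\binom{\rho+1}2$ parameters, and its isotropic $\beta_k$-subspaces have codimension $\binom{\beta_k+1}2$. Counting the pairs $(S,Q)$ therefore gives
$$d\le X+\chi(\rho;\beta)=\chi(m;b)-\chi(c;a)-u.\tag{3}$$
In particular, $\chi(c;a)+u\le0$.

*At most three $a_k$ are nonzero.* Let $a'\ge a''\ge a'''$ be the three largest $a_k$, padded with zeros if necessary. Suppose at least four $a_k$ are nonzero. Since $a''\le a'\le c-a''$,
$$\sum_ka_k(a_k+1)\le a'(a'-a'')+(a''+1)(2c-\sigma)\le(c-a'')(c-2a'')+(a''+1)(2c-\sigma).$$
Rearranging gives
$$2\chi(c;a)\ge(a''-1)(c-2a'')+(a''+1)\sigma-2a''.$$
Since $X\ge0$, we have $\sigma\ge0$. There are three cases.

- If $\sigma\ge2$, then $\chi(c;a)>0$, which is impossible.
- If $\sigma=1$, then $\chi(c;a)\ge0$, and so $u=0$. For $c>2a''$ this follows from the last display. For $c=2a''$, convexity shows that $\sum_ka_k(a_k+1)$ is largest at $(a'',a'',a'',a''-1)$, where it equals $c(c+1)$.
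- If $\sigma=0$, then $X\ge0$ forces $u=0$.

Thus $u=0$ and $X\le\rho/2$. Four of the $\beta_k$ then equal $\rho/2$, so $\chi(\rho;\beta)\le-\rho/2$. Now (3) gives $d\le0$, a contradiction.

*The remaining case.* With at most three nonzero $a_k$, the inequality $c\ge a'+a''$ gives
$$2\chi(c;a)\ge2a'a''-a'''(a'''+1)\ge0 .$$
So (3) forces $d=\chi(m;b)$ and $\chi(c;a)=0$. Equality requires $c=a'+a''$, together with either $a''=0$ or $a'=a''=a'''=1$. These are (i) and (ii). ∎

For $\tau>0$ and indices modulo 5, define $\pi_k^\tau(x)=(x_k,\;x_{k+1}+\tau x_{k-1})$ on $\mathbb R^5$.

**Lemma 5.** *Let $\tau_1,\dots,\tau_p$ be distinct positive numbers, and let $\pi_k=\bigoplus_j\pi_k^{\tau_j}$ act on $(\mathbb R^5)^p$. Every subspace $M$ satisfies*
$$\delta(M):=\sum_{k=1}^5\dim\pi_kM-2\dim M\ge0,$$
*with equality only if $M$ is a sum of some of the $p$ summands.*

**Proof of Lemma 5:** *One summand.* The function $\delta$ is submodular, so its minimizers are closed under sums and intersections. It is also invariant under the cyclic shift, so its largest minimizer is shift invariant.

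For a shift-invariant $M\ne0$, all the $\pi_kM$ have the same dimension, 1 or 2. If it is 1, the vectors of $M$ obey a recurrence $x_{k+1}+\tau x_{k-1}=\lambda x_k$. Then $\dim M\le2$ and $\delta(M)\ge1$. If it is 2, then $\delta(M)=10-2\dim M$. Hence $\min\delta=0$, and the only invariant minimizers are $0$ and $\mathbb R^5$.

Let $M$ be a nonzero minimizer of least dimension. Its shifts sum to $\mathbb R^5$. By minimality, each shift either lies in the sum of the preceding ones or meets it trivially. So $\dim M$ divides 5.

If $\dim M=1$, three of the $\pi_k$ vanish on $M$, including two consecutive ones $\pi_k,\pi_{k+1}$. These force $M=\operatorname{span}(e_{k+3})$, on which the other three maps are nonzero. This is a contradiction, so $M=\mathbb R^5$.

*Maps between summands.* Suppose $\tau\ne\tau'$ and a linear map $F$ sends $\ker\pi_k^\tau$ into $\ker\pi_k^{\tau'}$ for all $k$. Then $F^T$ sends both $e_k$ and $e_{k+1}+\tau'e_{k-1}$ into $\operatorname{span}(e_k,\,e_{k+1}+\tau e_{k-1})$. Write $F^Te_k=\alpha_ke_k+\beta_k(e_{k+1}+\tau e_{k-1})$.

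In $F^T(e_{k+1}+\tau'e_{k-1})$, the coefficient of $e_{k+2}$ is $\beta_{k+1}$, so all the $\beta_k$ vanish. The coefficients of $e_{k\pm1}$ then give $\tau\alpha_{k+1}=\tau'\alpha_{k-1}$. Going around the cycle gives $\alpha_k=(\tau'/\tau)^5\alpha_k$. Hence $F=0$.

*Induction on $p$.* Let $M_0$ be the intersection of $M$ with the last summand, and let $M'$ be its projection onto the others. Since $\dim\pi_kM\ge\dim\pi_kM_0+\dim\pi_kM'$, we have $\delta(M)\ge\delta(M_0)+\delta(M')\ge0$.

If $\delta(M)=0$, then $M'$ is a sum of summands, and $M_0$ is either the last summand or zero. In the first case we are done. In the second, $M$ is the graph of a map $F$ on $M'$, and $\dim\pi_kM=\dim\pi_kM'$ for all $k$. Thus $\pi_kx=0$ implies $\pi_k^{\tau_p}Fx=0$, and the previous step gives $F=0$. ∎

**Proof of Theorem 1:** (a) Balance is Lemma 2. Let $\Delta\ne0$ be symmetric and block diagonal, of rank $s$. Write $\Delta=E\Delta_0E^T$ with $\Delta_0\in\mathbb R^{s\times s}$ invertible. Let $W=\{x:\Lambda x\in\operatorname{range}\Delta\}$ and $w=\dim W$. Since $\Lambda_kW\subseteq\operatorname{range}\Delta_k$, condition (2) gives $s>2w$, and this also holds if $w=0$.

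Now $L+\Delta=[\Lambda,E]\operatorname{diag}(I,\Delta_0)[\Lambda,E]^T$, and $[\Lambda,E]$ has nullity $w$. Sylvester's inequality gives $\operatorname{rank}(L+\Delta)\ge r+s-2w>r$. So there is no other decomposition.

(b) Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(D^{-1/2}\Lambda)^\perp$, so that $\Pi_{kk}\succeq\frac{1+\gamma}2I$. Let $\Pi_{\cdot k}$ be its $k$-th block column, and put
$$V=D^{-1/2}\,\Pi_{\cdot k}\,\Pi_{kk}^{-1}D_k^{1/2}.$$
Then $\Lambda^TV=0$, $V_k=I$ and $V^TDV=D_k^{1/2}\Pi_{kk}^{-1}D_k^{1/2}\preceq\frac2{1+\gamma}D_k$. Hence $\sum_{j\ne k}V_j^TD_jV_j\preceq(1-\gamma)D_k$.

By Lemma 1, if $P_j+2\eta I\preceq\alpha D_j$ for all $j$, then after one step the same holds with $(1-\gamma)\alpha+4\eta$ in place of $\alpha$. Initially we may take $\alpha=\|\Psi\|^2/\eta+3\eta$. After $T$ steps,
$$\alpha\le(1-\gamma)^T\|\Psi\|^2/\eta+4\eta/\gamma\le5\eta/\gamma .$$
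Thus $\|\hat\Psi-\Psi\|\le\kappa\alpha/2\le3\kappa\eta/\gamma$.

(c) Take $\gamma=1/(2n)$ and the bound on $\kappa$ from Lemma 2. After each step, round every $Z_k$ symmetrically to a fixed dyadic grid, changing it by at most $\epsilon\eta$ in norm, where $\epsilon=\gamma/8$. Before rounding, $P_k\succeq Y_k\succeq\eta I$. So the imaginary part stays positive definite, and the rounded value $P_k'$ satisfies
$$x^*P_k'x\le\frac{\big(\sqrt{x^*P_kx}+\epsilon\sqrt\eta\,\|x\|\big)^2}{1-\epsilon}\le(1+\gamma/2)\,x^*P_kx .$$
The recursion in (b) becomes $\alpha\mapsto(1-\gamma/2)\alpha+6\eta$.

Hence $\eta=2^{-\operatorname{poly}(n,B)}$ and $T=\operatorname{poly}(n,B)$ give an error below $2^{-2B-1}$. The iterates have polynomial bit length because $\|X_k\|,\|Y_k\|\le\kappa\alpha$. Continued fractions then recover every entry of $\Psi$ exactly. ∎

**Proof of Theorem 2:** By Theorem 1(a), it suffices to show that a model violating (2) is not locally identifiable.

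*Reduction to a minimal violation.* Choose a violating subspace $W$ of least dimension $w\ge1$. Put $\beta_k=\dim\Lambda_kW$ and $\nu=\sum_k\beta_k\le2w$. Rotate the factors so that $W$ corresponds to the first $w$ columns of $\Lambda$. In view $k$, write these columns as $E_k\Gamma_k$, where the columns of $E_k$ are a basis of $\Lambda_kW$.

Each $\Gamma_k$ has full row rank, and the stack $\Gamma\in\mathbb R^{\nu\times w}$ has rank $w$. By minimality, every proper nonzero subspace of $\mathbb R^w$ satisfies (2) for $\Gamma$. Since $K\le4$ and $\nu-w\le\nu/2$,
$$\sum_k\beta_k(\beta_k+1)\ge\nu^2/4+\nu>(\nu-w)(\nu-w+1).$$
That is, $\chi(\nu-w;\beta)<0$.

We show below that $\Gamma$ has no nonzero stress. Lemma 3 then supplies matrices $\Gamma'$ arbitrarily close to $\Gamma$. Replacing $E_k\Gamma_k$ by $E_k\Gamma_k'$ changes $L$ by a small nonzero block diagonal matrix, which $\Psi\succ0$ can absorb. So the model is not locally identifiable.

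*A stress forces four equal blocks.* Suppose $Q$ is a stress of rank $q\ge1$. Write $Q=RQ_0R^T$ with $R\in\mathbb R^{\nu\times q}$ and $Q_0$ invertible, so that $\Gamma^TR=0$. Since $R_kQ_0R_k^T=0$, the space $N_k=\operatorname{range}R_k$ has dimension at most $q/2$. Hence $s=\sum_k\dim N_k\le Kq/2\le2q$.

The map $\Gamma^T$ on $\bigoplus_kN_k$ kills the range of $R$. Its image therefore has dimension $c\le s-q\le s/2$. Also $c\ge1$, because each $\Gamma_k^T$ is injective. Let $W'$ be the orthogonal complement of this image. Then $\Gamma_kW'\perp N_k$, and
$$\sum_k\dim\Gamma_kW'\le\nu-s\le2(w-c)=2\dim W'.$$
Minimality forces $W'=0$, that is, $c=w$. Consequently $2w\ge\nu\ge s\ge2c=2w$, and all the preceding inequalities are equalities. In particular $K=4$, $q=w$, and every $\beta_k$ equals $w/2$.

*Four equal blocks admit no stress.* Now $w\ge2$, so by minimality no line is killed by two of the $\Gamma_k$. Any two of them therefore stack to an invertible matrix. Changes of basis in $\mathbb R^w$ and within the blocks preserve minimality and the existence of a nonzero stress. We may thus assume
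$$\Gamma_1=[I,0],\qquad\Gamma_2=[0,I],\qquad\Gamma_3=[I,I],\qquad\Gamma_4=[I,A].$$
A proper nonzero $A$-invariant subspace $U$ would give the smaller violation $U\oplus U$. So $A$ is either $1\times1$, or $2\times2$ and not a multiple of the identity.

Put $C=Q_{34}$. Block rows 3 and 4 of $Q\Gamma=0$ give
$$Q_{31}=-C,\qquad Q_{32}=-CA,\qquad Q_{41}=Q_{42}=-C^T.$$
Block rows 1 and 2 then show that $C$ and $CA$ are skew-symmetric, and that $Q_{12}=-Q_{13}-Q_{14}A$.

In size $1\times1$, this gives $C=0$. In size $2\times2$, all skew-symmetric matrices are multiples of one invertible matrix, so $C\ne0$ would make $A$ a multiple of the identity. Thus $C=0$ and $Q=0$, a contradiction. ∎

**Proof of Theorem 3:** A property of generic complex $\Lambda$ holds for almost every real $\Lambda$, so we argue generically.

(c) If $m<b_1+b_2$, then views $3,\dots,K$ have fewer than $r$ rows in total. After a rotation of the factors, one column of $\Lambda$ has the form $(u_1,u_2,0,\dots,0)$. Replacing it by $(tu_1,u_2/t,0,\dots,0)$, with $t\ne1$ close to 1, gives another decomposition. If $\chi(m;b)<0$, apply Lemma 3, since $d\varphi$ has constant rank near a generic $\Lambda$.

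For the other parts, choose a real $p=[p_1,\dots,p_K]\in\mathbb R^{m\times n}$ with kernel $\operatorname{range}\Lambda$. A generic $r$-dimensional subspace is the kernel of a generic $m\times n$ matrix. So each $p_k$ is injective, and the spaces $S_k=\operatorname{range}p_k$ meet pairwise trivially and satisfy Lemma 4. The stresses of $\Lambda$ are exactly the matrices $p^TQp$ with $Q\in\mathcal I(S)$.

(b) The stress space has dimension $0=\chi(m;b)$. Every positive semidefinite $L'$ of rank at most $r$ near $L$ has a factor $\Lambda'$ near $\Lambda$. Lemma 3 gives local identifiability.

(a) Let $\mathcal Y$ be the Zariski closure of the image of $\varphi$. For generic $\Lambda$, the image of $d\varphi_\Lambda$ is the whole tangent space of $\mathcal Y$ at $\varphi(\Lambda)$. Let $L'=\Lambda'\Lambda'^T$, with $\Lambda'\in\mathbb R^{n\times r}$, come from any decomposition. Then $\varphi(\Lambda')=\varphi(\Lambda)$, and the image of $d\varphi_{\Lambda'}$ lies in the same tangent space. So every stress of $\Lambda$ is a stress of $\Lambda'$.

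Real forms are Zariski dense in $\mathcal I(S)$. Choose a real one whose kernel $N$ satisfies (i) or (ii) of Lemma 4, and put $N_k=N\cap S_k$. Then $\operatorname{range}(p\Lambda')\subseteq N$. The block diagonal matrix $\Delta=L'-L$ therefore satisfies
$$\sum_kp_k\Delta_kp_k^T=pL'p^T\in\operatorname{Sym}^2N=\sum_k\operatorname{Sym}^2N_k ,$$
where the last equality holds in both cases (i) and (ii).

Because $\dim\mathcal I(S)=\chi(m;b)$, the spaces $\operatorname{Sym}^2S_k$ are independent. Hence $p_k\Delta_kp_k^T\in\operatorname{Sym}^2N_k$ for each $k$. It follows that $\operatorname{range}\Delta$ lies in $F=\bigoplus_kp_k^{-1}(N_k)$.

In case (i), $p$ is injective on $F$, so $F\cap\operatorname{range}L=0$. Then $\operatorname{rank}L'=r+\operatorname{rank}\Delta$, which forces $\Delta=0$.

In case (ii), $F$ has a basis $z_1,z_2,z_3$ supported in three different views, such that $z=z_1+z_2+z_3$ spans $F\cap\operatorname{range}L$. Write $L=\theta zz^T+L_0$ with $\theta>0$ and $\operatorname{rank}L_0=r-1$. Then $F\cap\operatorname{range}L_0=0$, so $\theta zz^T+\Delta$ has rank at most one. In the basis $z_1,z_2,z_3$, its off-diagonal entries all equal $\theta$. Rank one forces its diagonal entries to equal $\theta$ as well, so $\Delta=0$. ∎

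**Proof of Theorem 4:** By [19], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every formula which has exactly one. The standard reductions from SAT to 3SAT and on to Subset Sum [7, Section 34.5.5] can be made to preserve the number of solutions. It therefore suffices to solve the following problem. We are given positive integers $a_1,\dots,a_\ell$ with sum $S$ and an integer $0\le t\le S$, and we must find the unique $s\in\{0,1\}^\ell$ with $a^Ts=t$.

*Gadgets.* For $g=1,\dots,\ell$, let $\tau_g=g+1$ and define $A_g\in\mathbb R^{5\times5}$ by
$$(A_gx)_k=\frac{x_{k+1}+\tau_gx_{k-1}}{2+\tau_g},$$
so that $\|A_g\|<1$. On coordinates $(u,v)\in\mathbb R^5\times\mathbb R^5$, set
$$L_g^1=a_g\begin{bmatrix}I\\A_g\end{bmatrix}(I-A_g^TA_g)^{-1}\begin{bmatrix}I&A_g^T\end{bmatrix},\qquad L_g^0=a_g\begin{bmatrix}A_g^T\\I\end{bmatrix}(I-A_gA_g^T)^{-1}\begin{bmatrix}A_g&I\end{bmatrix}.$$
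Both are positive semidefinite of rank 5, and $L_g^1-L_g^0=a_g\operatorname{diag}(I,-I)$. Their kernels
$$\ker L_g^0=\{(x,-A_gx)\},\qquad\ker L_g^1=\{(-A_g^Tx,x)\}$$
are complementary in $\mathbb R^{10}$.

Let view $k$ consist of the coordinates $u_k,v_k$ of all the gadgets. Put $r=5\ell$ and $L^s=\bigoplus_gL_g^{s_g}$. All the matrices $L^s$ agree off the diagonal.

*There are no other completions.* Define $\pi_k(y)=\big((L^{\mathbf 1}y)_k,(L^{\mathbf 0}y)_k\big)$, where the subscript selects view $k$. The space $\mathbb R^{10\ell}$ is the direct sum of the $2\ell$ gadget kernels, and $\pi_k$ sends these into disjoint sets of coordinates. Up to rescaling its outputs, $\pi_k$ acts as $\pi_k^{\tau_g}$ on $\ker L_g^0$ and as $\pi_k^{1/\tau_g}$ on $\ker L_g^1$. These $2\ell$ parameters are distinct, so Lemma 5 applies.

Let $L'$ be symmetric of rank at most $5\ell$ and agree with $L^{\mathbf 0}$ outside the diagonal blocks. For $y\in M=\ker L'$,
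$$\pi_k(y)=\big(((L^{\mathbf 1}-L')y)_k,\;((L^{\mathbf 0}-L')y)_k\big),$$
which depends only on $y_k\in\mathbb R^{2\ell}$. Hence $\delta(M)\le10\ell-2\dim M\le0$. By Lemma 5, $M$ is a sum of at least $\ell$ gadget kernels.

Suppose $M$ contains $\ker L_g^j$. The block diagonal matrix $L'-L^{j\mathbf 1}$ kills this kernel, and hence kills each view component of its vectors. These components span all ten coordinates of gadget $g$. So $L'$ and $L^{j\mathbf 1}$ have the same columns on that gadget. This cannot hold for both values of $j$. Therefore $M$ contains exactly one kernel from each gadget, and $L'=L^s$ for some $s$.

*Encoding the target.* Let $D_a=\operatorname{diag}(a)$, $\theta_1=(S+t)/2+1/4$ and $\theta_2=S-t/2+1/4$. List the $u$-coordinates first within each view. Define $\Sigma=L^{\mathbf 0}+\Xi$, where $\Xi$ is block diagonal with
$$\Xi_1=(2D_a-aa^T/\theta_1)\oplus(D_a-aa^T/\theta_2),\qquad\Xi_k=2D_a\oplus D_a\quad(k\ge2).$$
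Blocks $2,\dots,5$ of $\Sigma-L^s$ are always positive definite. By the Schur complement criterion, block 1 is positive definite exactly when
$$\sum_g\frac{a_g}{2-s_g}=\frac{S+a^Ts}2<\theta_1\qquad\text{and}\qquad\sum_g\frac{a_g}{1+s_g}=S-\frac{a^Ts}2<\theta_2 .$$
Together these say that $a^Ts=t$.

The decompositions of $\Sigma$ thus correspond one to one to the Subset Sum solutions. A unique solution gives an identifiable model of polynomial bit length, and its shared part $L^s$ reveals $s$, which can be verified.

The range of $L^s$ is a direct sum of spaces $\{(x,A_gx)\}$ or $\{(A_g^Tx,x)\}$. So Lemma 5 also gives (2) with $\ge$. For $K>5$, append scalar views of unit variance which are uncorrelated with everything else. The first five views already use rank $r$, so every decomposition has zero shared part on the new views. ∎
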